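\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Epstein-Zin Optimality on a Random Horizon,
with a Corrected Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aurand and Huang characterize optimal consumption and investment under Epstein-Zin preferences up to a finite, possibly unbounded, stopping time. Risk aversion and the elasticity of intertemporal substitution exceed one, and the market is Brownian, with bounded interest rate and market price of risk. Their theorem starts from a bounded solution of a backward stochastic differential equation that satisfies two exponential moment conditions. We give a short proof of the theorem with one coefficient in these conditions doubled, a change that is immaterial on bounded horizons. Some correction is unavoidable: without it, each of the theorem's two assertions has a counterexample. Under the uncorrected conditions, our proof determines exactly when the conclusion holds. The argument consists of a monotone iteration, a one-sided comparison, and one moment estimate. It also removes the class $D$ restriction on competing strategies.
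\end{abstract}

\section{Introduction}

Under time-separable power utility, a single parameter governs both risk aversion $\gamma$ and the elasticity of intertemporal substitution $\psi$. The recursive utilities of Epstein and Zin \cite{EZ} and Duffie and Epstein \cite{DE} allow the two to be chosen independently.

On a fixed horizon, the resulting consumption-investment problem is treated in \cite{SS,KSS,Xing}, among others. Xing \cite{Xing} handles $\gamma,\psi>1$ through backward stochastic differential equations (BSDEs), and proves optimality among strategies that satisfy a class $D$ condition. Matoussi and Xing \cite{MX} remove that condition by duality. The infinite horizon is studied in \cite{HHJ23,BL,Tai}, for parameters that exclude $\gamma,\psi>1$. Aurand and Huang \cite{AH} take $\gamma,\psi>1$ and let the horizon be a finite stopping time $\tau$. Their main result, \cite[Theorem 3.1]{AH}, assumes a bounded interest rate and market price of risk, together with exponential moment conditions. It asserts that a strategy $(\pi^*,c^*)$, built from a bounded solution $D$ of a BSDE, is a maximizer, and that the optimal utility from wealth $x$ is $x^{1-\gamma}e^{D_0}/(1-\gamma)$.

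This paper gives a short proof of that result. {\it The statement needs a correction, because it is false as printed.} Under its hypotheses, $c^*$ can be inadmissible (Section~\ref{ex1}), and the formula for the value can fail even when $(\pi^*,c^*)$ meets every integrability requirement (Section~\ref{ex2}). Theorem~\ref{main}(i) establishes the full conclusion once one coefficient in the moment conditions is doubled. Theorem~\ref{main}(ii) keeps the printed hypotheses and gives a necessary and sufficient condition for the conclusion. Every case in which the printed statement is true is therefore covered.

Our analysis rests on one observation. After a change of variables from \cite{Xing}, utility solves an equation with monotone drift. To show that a subsolution lies below a nonnegative solution, only the {\it subsolution} has to be of class $D$ (Lemma~\ref{comp}). Every strategy yields a subsolution, by the inequality of arithmetic and geometric means. Under the corrected moment condition, this subsolution becomes of class $D$ when the agent also holds a small, untouched savings account. Letting the account shrink to zero bounds the utility of every strategy. The same inequality identifies the utility of $c^*$, and the class $D$ property required of $(\pi^*,c^*)$ comes out as a consequence. No change of measure, BMO estimate, or dual problem is involved.

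The two existence results behind the theorem are also simplified. In \cite{AH}, the utility process is the limit of a Cauchy sequence of solutions supplied by the fixed-horizon theory of \cite{Xing}. Here it is an increasing limit of conditional expectations, taken directly on $[0,\tau]$, and no BSDE theory is needed (Theorem~\ref{utility}). The process $D$ is a datum of the main theorem, but we construct it as well (Proposition~\ref{bsde}). That construction is the only place where we use a result beyond elementary stochastic calculus, namely the fixed-horizon theory of Kobylanski \cite{Kob}. No result of \cite{AH} is used.

Several ideas come from earlier work. Verification by perturbing wealth goes back to Davis and Norman \cite{DN}. The closest argument to ours is that of Herdegen, Hobson, and Jerome \cite{HHJ21,HHJ23}, extended to incomplete markets by Bayraktar and Lawless \cite{BL} and Tai \cite{Tai}. It perturbs by the candidate optimal strategy, whose utility must therefore be identified beforehand; in \cite{BL,Tai} this takes a change of measure. Perturbing by savings avoids that step. Untouched savings appear in \cite{JS,GH}, and are mentioned in \cite[Section 3.3]{AH} as a source of permissible strategies. Comparison through Tanaka's formula is standard for monotone BSDEs, whose theory with integrable data is developed in \cite{BDHPS} and, on random horizons, in \cite{LF}. Our iteration is the classical method of sub- and supersolutions \cite{Sat}, with a random Lipschitz constant. The localization in Proposition~\ref{bsde} is that of Briand and Hu \cite{BH}, and the moment estimate is a shortened form of the computation in \cite[Appendix B.2]{AH}.

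Section~\ref{EZ} constructs the utility process. Section~\ref{CI} sets up the optimization problem and states the main theorem. Section~\ref{Ex} presents the counterexamples. The proofs for Sections~\ref{EZ} and~\ref{CI} are in the appendices.

\section{Epstein-Zin Preferences on a Random Horizon}\label{EZ}

Let $(\F_t)_{t\ge0}$ be the augmented filtration of a Brownian motion, so that every martingale has a continuous version. Fix a stopping time $\tau<\infty$ a.s. Unless stated otherwise, processes are stopped at $\tau$, and $t$ stands for $t\wedge\tau$. We write $\E_t$ for $\E[\,\cdot\mid\F_t]$. A process is {\it of class $D$} if its values at stopping times form a uniformly integrable family. A continuous adapted process $R$ has {\it drift} $\alpha$ if $R-\int_0^\cdot\alpha_s\,ds$ is a local martingale.

Throughout the paper, $\delta>0$ and $\gamma,\psi>1$. Set
\[
\eta:=1-\frac1\psi\in(0,1),\qquad \theta:=\frac{1-\gamma}{\eta}<0,\qquad
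p_+:=2\eta,\qquad p_-:=2\Big(2-\frac1\theta\Big)(1-\gamma)<0,
\]
and note that $|p_-|=4(\gamma-1)+p_+$. A {\it consumption stream} is a progressively measurable $c\ge0$ with $\int_0^\tau c_t^\eta\,dt<\infty$ and $c_\tau>0$ a.s.; the value $c_\tau$ is the bequest. Its utility process should satisfy
\begin{equation}\label{V}
V_t=\E_t\bigg[\int_t^\tau f(c_s,V_s)\,ds+\frac{c_\tau^{1-\gamma}}{1-\gamma}\bigg],
\qquad
f(c,v):=\frac{\delta c^\eta}{\eta}\big((1-\gamma)v\big)^{1-1/\theta}-\delta\theta v.
\end{equation}
The admissible streams of \cite{AH} are
\begin{equation}\label{C}
\cC:=\bigg\{c:\ \E\int_0^\tau e^{-2\delta t}c_t^{p_+}\,dt<\infty
\ \text{ and }\ \E\big[(e^{-\delta\tau/\eta}c_\tau)^{p_-}\big]<\infty\bigg\}.
\end{equation}

As in \cite{Xing,AH}, we work with $Y_t=(1-\gamma)e^{-\delta\theta t}V_t$. Given $c$, put
\[
\xi:=e^{-\delta\theta\tau}c_\tau^{1-\gamma},\qquad
g_t(y):=\delta|\theta|e^{-\delta t}c_t^\eta\,y^{1-1/\theta}\quad(y\ge0).
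\]
The function $g_t$ is nondecreasing and convex, with $g_t(0)=0$. A {\it solution for $c$} is a continuous adapted $Y\ge0$ with drift $g_t(Y_t)$ and $Y_\tau=\xi$. A {\it subsolution for $c$} is a continuous adapted $R\ge0$ with drift at least $g_t(R_t)$ and $R_\tau\le\xi$. Neither notion includes a moment condition. Since $g$ increases and $\xi$ decreases with $c$, a subsolution for any $c'\ge c$ is also a subsolution for $c$.

\begin{lemma}\label{comp}
Let $R$ be a subsolution and $Y$ a solution for $c$. If $R$ is of class $D$, then $R\le Y$.
\end{lemma}

Whenever there is a smallest solution for $c$, we denote it by $Y^c$ and define
\[
V^c_t:=\frac{e^{\delta\theta t}}{1-\gamma}\,Y^c_t .
\]

\begin{theorem}\label{utility}
If $\E[\xi]<\infty$, then $Y^c$ exists and is the only solution of class $D$. Moreover, $Y^c_t\le\E_t[\xi]$, and $V^c$ satisfies \eqref{V}.
\end{theorem}

Both results are proved in Appendix~\ref{appA}.

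\begin{remark}
The second condition in \eqref{C} says that $\xi\in L^{4-2/\theta}$, so Theorem~\ref{utility} applies to every $c\in\cC$. In \cite[Theorem 2.1]{AH}, $V^c$ is defined through the solution with square-integrable supremum. That solution is $Y^c$, by Doob's inequality and uniqueness in class $D$. The two definitions of $V^c$ thus agree on $\cC$.
\end{remark}

\section{The Consumption-Investment Problem}\label{CI}

\subsection{The Setup}

Let the Brownian motion be $(W,\hat W)$. The interest rate $r$, excess return $\lambda$, volatility $\sigma>0$, and correlations $\rho,\hat\rho$ are progressively measurable, with $\rho^2+\hat\rho^2=1$. Write $\mu:=\lambda/\sigma$ and $dW^\rho:=\rho\,dW+\hat\rho\,d\hat W$.

\begin{assump}\label{A1}
The processes $r$ and $\mu$ are bounded on $[0,\tau]$.
\end{assump}

This is part of \cite[Assumption 1]{AH}. The Markovian structure imposed there is not needed.

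Fix an initial wealth $x>0$. A {\it strategy} is a progressively measurable pair $(\pi,c)$, with $c\ge0$ and $\int_0^\tau(\sigma_t^2\pi_t^2+c_t)\,dt<\infty$ a.s., whose wealth process
\[
dX_t=X_t\big[(r_t+\pi_t\lambda_t)\,dt+\pi_t\sigma_t\,dW^\rho_t\big]-c_t\,dt,\qquad X_0=x,
\]
is strictly positive on $[0,\tau]$ and satisfies $c_\tau=X_\tau$. Following \cite{AH}, the {\it admissible} and {\it permissible} strategies and the optimal value are
\[
\A:=\{(\pi,c):c\in\cC\},\qquad
\cP:=\{(\pi,c)\in\A: X^{1-\gamma}\text{ is of class }D\},\qquad
V_0^*:=\sup_{(\pi,c)\in\cP}V^c_0 .
\]

\subsection{The Ansatz}

The candidate for the optimal utility process in \cite{Xing,AH} is $X^{1-\gamma}e^{D}/(1-\gamma)$, where
\begin{equation}\label{D}
dD_t=-H(t,D_t,Z_t,\hat Z_t)\,dt+Z_t\,dW_t+\hat Z_t\,d\hat W_t,\qquad D_\tau=0,
\end{equation}
and
\[
H(t,d,z,\hat z):=\frac{z^2+\hat z^2}{2}
+(1-\gamma)\Big(r_t+\frac{(\mu_t+\rho_tz+\hat\rho_t\hat z)^2}{2\gamma}\Big)
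+\frac{\theta}{\psi}\delta^\psi e^{-\psi d/\theta}-\delta\theta .
\]
In a solution of \eqref{D}, $D$ is continuous and adapted, and $Z,\hat Z$ are progressively measurable with $\int_0^\tau(Z_t^2+\hat Z_t^2)\,dt<\infty$ a.s.

\begin{proposition}\label{bsde}
Under Assumption~\ref{A1}, \eqref{D} has a solution with $D$ bounded above. This $D$ is bounded if $\tau$ is bounded, or if $\eta\big(r+\frac{\mu^2}{2\gamma}\big)\le\delta-\eps$ on $[0,\tau]$ for some constant $\eps>0$.
\end{proposition}

The proof is in Appendix~\ref{pfbsde}. Contrary to \cite[Proposition 3.1]{AH}, a bounded solution need not exist in general; see Section~\ref{ex3}.

From now on, fix any solution of \eqref{D} and put $\tZ:=\rho Z+\hat\rho\hat Z$. The candidate strategy is
\begin{equation}\label{opt}
\pi^*_t:=\frac{\mu_t+\tZ_t}{\gamma\sigma_t},\qquad
\frac{c^*_t}{X^*_t}=k^*_t:=\delta^\psi e^{-\psi D_t/\theta}\quad(t<\tau),\qquad c^*_\tau:=X^*_\tau .
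\end{equation}
Its wealth $X^*$ is a stochastic exponential times $x$, hence strictly positive. To each strategy we attach
\[
R^{\pi,c}_t:=e^{-\delta\theta t}X_t^{1-\gamma}e^{D_t},\qquad\text{and we write } R^*:=R^{\pi^*,c^*}.
\]

\begin{lemma}\label{ito}
For every initial wealth and every strategy, $R^{\pi,c}$ is a subsolution for $c$. Moreover, $R^*$ is a solution for $c^*$.
\end{lemma}

The proof is in Appendix~\ref{pfver}.

\subsection{Verification}

The verification needs integrability of a single strategy, which may be chosen freely:
\begin{equation}\label{U}
R^{\bar\pi,\bar c}\text{ is of class $D$ for at least one strategy }(\bar\pi,\bar c).\tag{U}
\end{equation}

\begin{proposition}\label{ver}
Suppose Assumption~\ref{A1} and \eqref{U} hold. Then $R^{\pi,c}\le Y$ for every strategy $(\pi,c)$ and every solution $Y$ for $c$. In particular, $Y^{c^*}$ exists and equals $R^*$.
\end{proposition}

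This is also proved in Appendix~\ref{pfver}. The moment conditions serve only to give \eqref{U} and $c^*\in\cC$. Suppose $D$ is bounded above. Let $\overline r$, $C$, and $\overline k$ be the least constant upper bounds of $r$, $\mu^2$, and $k^*$ on $[0,\tau]$, and let $\underline r$ be the greatest constant lower bound of $r$. Define
\begin{align*}
K^+_t&:=\bigg(2p_+\overline r+\Big(p_++\frac{4p_+^2}{\gamma^2}\Big)C\bigg)t
+\frac{4p_+^2}{\gamma^2}\int_0^t\tZ_s^2\,ds,\\
K^-_t&:=\bigg(\frac{|p_-|\delta}{\eta}+2|p_-|(\overline k-\underline r)
+\Big(|p_-|+\frac{4p_-^2}{\gamma^2}\Big)C\bigg)t
+\frac{4p_-^2+2|p_-|}{\gamma^2}\int_0^t\tZ_s^2\,ds .
\end{align*}

\begin{assump}\label{A2}
$\E[e^{K^+_\tau}]<\infty$ and $\E[e^{K^-_\tau}]<\infty$.
\end{assump}

This is implied by \cite[Assumption 2]{AH}, which also asks that $\E\int_0^\tau(Z_t^2+\hat Z_t^2)\,dt<\infty$ and that $\E[e^{qK^+_\tau}]<\infty$ for some $q>1$. Our correction doubles the first term of $K^-$:
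\begin{equation}\label{fix}
\E[e^{J}]<\infty,\qquad\text{where } J:=K^-_\tau+\frac{|p_-|\delta}{\eta}\,\tau .
\end{equation}
For bounded $\tau$, \eqref{fix} follows from Assumption~\ref{A2}. Finally, we name the terminal condition in \eqref{C} for the candidate:
\begin{equation}\label{T}
\E\big[(e^{-\delta\tau/\eta}X^*_\tau)^{p_-}\big]<\infty.\tag{T}
\end{equation}

\begin{lemma}\label{mom}
Suppose $D$ is bounded above and Assumptions~\ref{A1} and~\ref{A2} hold. Then $c^*$ satisfies the first condition in \eqref{C}. If \eqref{fix} holds as well, so do \eqref{T} and \eqref{U}.
\end{lemma}

The proof is in Appendix~\ref{pfmom}. We can now state the main result.

\begin{theorem}\label{main}
Let $\gamma,\psi>1$, let $(D,Z,\hat Z)$ solve \eqref{D} with $D$ bounded, and suppose Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{itemize}
\item[(i)] If \eqref{fix} holds, in particular if $\tau$ is bounded, then
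\begin{equation}\label{concl}
(\pi^*,c^*)\in\cP\qquad\text{and}\qquad V_0^*=V_0^{c^*}=\frac{x^{1-\gamma}}{1-\gamma}e^{D_0}.
\end{equation}
\item[(ii)] With or without \eqref{fix}, the conclusion \eqref{concl} holds if and only if \eqref{T} and \eqref{U} hold. In that case, $(\pi^*,c^*)$ maximizes $V_0^c$ over all of $\A$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{pfmain}.

\begin{remark}
The lower bound on $D$ is used only to pass from $(\pi^*,c^*)\in\A$ to $(\pi^*,c^*)\in\cP$. If $D$ is merely bounded above, as in Proposition~\ref{bsde}, the theorem holds with $\cP$ replaced by $\A$, both in \eqref{concl} and in the definition of $V_0^*$.
\end{remark}

\section{Examples}\label{Ex}

The following examples show why our statements differ from those of \cite{AH}. All have constant coefficients with $\sigma=\rho=1$. They satisfy \cite[Assumption 1]{AH}, with $W$ as the state process.

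\subsection{The Candidate Can Be Inadmissible}\label{ex1}

Take $\gamma=3$, $\psi=2$, $\delta=\frac12$, $r=\frac34$, and $\lambda=0$. Then $\eta=\frac12$, $\theta=-4$, $p_+=1$, and $p_-=-9$. Let $\tau=1+\zeta$, where $\zeta$ is a function of $W_1$ with the exponential law of rate $2$.

Since $H(t,0,0,0)=-\frac32-\frac12+2=0$, the triple $(0,0,0)$ solves \eqref{D}. Here $k^*=\frac14$, so
\[
K^+_\tau=\tfrac32\tau,\qquad K^-_\tau=\big(9+18(\tfrac14-\tfrac34)\big)\tau=0 .
\]
Hence \cite[Assumption 2]{AH} holds with any $q\in(1,\frac43)$. However, $X^*_t=xe^{t/2}$, and
\[
\E\big[(e^{-\delta\tau/\eta}X^*_\tau)^{p_-}\big]=x^{-9}\,\E[e^{9\tau/2}]=\infty .
\]
Thus \eqref{T} fails, and $(\pi^*,c^*)$ is not even in $\A$. Condition \eqref{U} does hold, because the strategy with $\pi=c=0$ before $\tau$ has $R^{\pi,c}_t=x^{-2}e^{t/2}\le x^{-2}e^{\tau/2}$.

\subsection{The Formula for the Value Can Fail}\label{ex2}

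Take $\gamma=2$ and $\eta=10^{-4}$, so that $\theta=-1/\eta$ and $|p_-|=4+2\eta$. For small $\delta>0$, put
\[
k:=\delta^\psi,\qquad \mu:=\sqrt{\frac{\delta}{8\eta}},\qquad
r:=\frac{\delta-k/\psi}{\eta}-\frac{\mu^2}{4},\qquad \nu:=\frac{\mu^2}{8}-\frac k\eta .
\]
Again $H(t,0,0,0)=0$, and we use the solution $(0,0,0)$. Then $\pi^*=\mu/2$, $k^*=k$, and
\[
R^*_t=e^{\delta t/\eta}/X^*_t=x^{-1}\exp(-\nu t-\mu W_t/2).
\]
As $\delta\downarrow0$, we have $k=o(\mu^2)$, $r=(\frac{31}4+o(1))\mu^2$, and $\nu=(\frac18+o(1))\mu^2>0$. Let $\tau$ be the first time at which $R^*$ equals $1/(2x)$. This is a passage time of a Brownian motion drifting toward the barrier, so $\E[e^{s\tau}]<\infty$ for $s<2\nu^2/\mu^2=(\frac1{32}+o(1))\mu^2$. Moreover,
\[
K^+_\tau=\big(33\eta+4\eta^2+o(1)\big)\mu^2\tau,\qquad
K^-_\tau=|p_-|\big(-\tfrac52+2\eta+o(1)\big)\mu^2\tau .
\]
Therefore \cite[Assumption 2]{AH} holds with $q=2$ when $\delta$ is small.

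For $c^*$, the terminal value $\xi=R^*_\tau=1/(2x)$ is constant. Hence \eqref{T} holds, and $c^*\in\cC$ by Lemma~\ref{mom}. The process $(X^*_t)^{-2}=x^{-2}\exp(-(16\mu^2+2\nu)t-\mu W_t)$ is a supermartingale, so $1/X^*$ is of class $D$ and $(\pi^*,c^*)\in\cP$. Yet Theorem~\ref{utility} gives
\[
V^*_0\ge V_0^{c^*}=-Y_0^{c^*}\ge-\E[\xi]=-\frac1{2x}>-\frac1x=\frac{x^{1-\gamma}}{1-\gamma}e^{D_0}.
\]
This time it is \eqref{U} that fails. The step of \cite[Appendix B.3]{AH} that breaks down is optional sampling at the unbounded time $\tau$, for a process known only to be of class $D$ on bounded intervals.

\subsection{A Bounded Solution Need Not Exist}\label{ex3}

In Section~\ref{ex1}, change the interest rate to $r=2$. Let $D$ be any solution of \eqref{D} that is bounded above. For $\pi=c=0$ before $\tau$, Lemma~\ref{ito} shows that $e^{D_t-2t}$ is a bounded submartingale. Since $\tau$ is $\F_1$-measurable, $e^{D_1-2}\le e^{-2\tau}$. That is, $D_1\le-2\zeta$, and $D$ is unbounded.

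\appendix

\section{Proofs for Section~\ref{EZ}}\label{appA}

\subsection{Proof of Lemma~\ref{comp}}

On $\{R>Y\}$, the drift of $R-Y$ is at least $g_t(R_t)-g_t(Y_t)\ge0$. By Tanaka's formula, $(R-Y)^+$ is a local submartingale. It lies between $0$ and $R$, so it is of class $D$. Hence $(R_t-Y_t)^+\le\E_t[(R_\tau-\xi)^+]=0$. \qed

\subsection{Proof of Theorem~\ref{utility}}

Let $M_t:=\E_t[\xi]$, $\ell_t:=g_t'(M_t)$, and $\Gamma_t:=\exp(-\int_0^t\ell_s\,ds)$. Since $M$ is continuous and $\int_0^\tau c_t^\eta\,dt<\infty$, we have $\Gamma_\tau>0$. By convexity of $g_t$, the function $h_t(y):=\ell_ty-g_t(y)$ is nondecreasing on $[0,M_t]$, with values in $[0,\ell_tM_t]$. For progressively measurable $0\le Y\le M$, define
\[
\Phi(Y)_t:=\frac1{\Gamma_t}\,\E_t\bigg[\Gamma_\tau\xi+\int_t^\tau\Gamma_sh_s(Y_s)\,ds\bigg].
\]
The map $\Phi$ preserves order. By the tower property and $\int_t^\tau\Gamma_s\ell_s\,ds=\Gamma_t-\Gamma_\tau$,
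\[
0\le\Phi(Y)_t\le\frac1{\Gamma_t}\,\E_t\bigg[\Gamma_\tau\xi+\xi\int_t^\tau\Gamma_s\ell_s\,ds\bigg]=M_t .
\]
Also, $N:=\Gamma\,\Phi(Y)+\int_0^\cdot\Gamma_sh_s(Y_s)\,ds$ is a martingale, so we may take $\Phi(Y)$ continuous.

The iterates $\Phi^n(0)$ increase to some $Y'\le M$. By monotone convergence, $Y:=\Phi(Y')$ is a modification of $Y'$, and so $\Phi(Y)=Y$. For this $Y$ we have $Y_\tau=\xi$ and
\[
dN_t=\Gamma_t\big(dY_t-g_t(Y_t)\,dt\big).
\]
Thus $Y$ is a solution, and it is of class $D$ because $Y\le M$. By Lemma~\ref{comp}, a solution of class $D$ lies below every solution. So $Y=Y^c$, and no other solution is of class $D$.

By the product rule, $V^c$ has drift $-f(c,V^c)$. Stop along a localizing sequence and take conditional expectations. We may pass to the limit, which is \eqref{V}, because $V^c$ is of class $D$, the first term of $f$ is nonnegative, and the second is integrable:
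\[
\E\int_0^\tau|V^c_s|\,ds\le\frac{\E[\xi]}{\gamma-1}\int_0^\infty e^{\delta\theta s}\,ds<\infty .
\]
This completes the proof. \qed

\section{Proofs for Section~\ref{CI}}

\subsection{Proof of Proposition~\ref{bsde}}\label{pfbsde}

We use the following facts from \cite{Kob}; see \cite[Chapter 7]{Zhang} for this formulation. Fix $T<\infty$, and consider progressively measurable generators $G$ such that, for some constant $\kappa$,
\[
|G(t,0,0)|\le\kappa,\qquad
|G(t,d,z)-G(t,d',z')|\le\kappa|d-d'|+\kappa(1+|z|+|z'|)|z-z'| .
\]
For each bounded $\F_T$-measurable terminal value, the BSDE on $[0,T]$ has a unique solution with bounded first component and square-integrable integrand. The first component is nondecreasing in the generator and in the terminal value. If uniformly bounded terminal values decrease to a limit, the first components converge a.s., uniformly on $[0,T]$, to the one for that limit.

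In this proof $z$ denotes the pair $(z,\hat z)$, and processes are stopped only where indicated. We have
\begin{equation}\label{H0}
H(t,d,0)=|\theta|\Big(\delta-\eta\Big(r_t+\frac{\mu_t^2}{2\gamma}\Big)-\frac{\delta^\psi}{\psi}e^{-\psi d/\theta}\Big).
\end{equation}
Choose $m\ge0$ with $H(t,m,0)\le0$ on $[0,\tau]$, and set $G(t,d,z):=\ind_{\{t\le\tau\}}H(t,d\wedge m,z)$.

{\bf Step 1: A decreasing sequence.} Let $D^n$ solve the BSDE on $[0,n]$ with generator $G$ and terminal value $m\ind_{\{\tau>n\}}$. Then $D^n_t=0$ on $\{\tau\le t\}$. The constant $m$ solves the equation with generator $G-G(\cdot,m,0)\ge G$ and terminal value $m$, so $D^n\le m$. Consequently $D^{n+1}_n\le D^n_n$, and $D^{n+1}\le D^n$ on $[0,n]$.

{\bf Step 2: A lower bound.} The quadratic part of $H$ is at least $|z|^2/(2\gamma)$. Hence there is a constant $K\ge0$ with $G\ge|z|^2/(4\gamma)-K$ on $[0,\tau]$. By It\^o's formula, $\exp\big((D^n_t-Kt)/(2\gamma)\big)$, stopped at $\tau\wedge n$, is a supermartingale. Its final value is at least $e^{-K\tau/(2\gamma)}$, so
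\[
D^n_t\ge L_t:=2\gamma\log\E_t\big[e^{-K\tau/(2\gamma)}\big]\qquad\text{on }[0,\tau\wedge n].
\]
The process $L$ is finite and continuous. Thus $\tau_j:=\tau\wedge j\wedge\inf\{t:L_t\le L_0-j\}$ equals $\tau$ for all large $j$, a.s.

{\bf Step 3: The limit.} For $n\ge j$, the process $D^n_{\cdot\wedge\tau_j}$ takes values in $[L_0-j,m]$ and solves the BSDE on $[0,j]$ with generator $\ind_{\{t\le\tau_j\}}G$. Its terminal value decreases in $n$. So $D:=\lim_nD^n$ solves the same equation on $[0,\tau_j]$. The integrands are consistent in $j$, being determined by the covariation of $D$ with $(W,\hat W)$. Since $D\le m$ and $D_\tau=0$, we obtain a solution of \eqref{D}.

If $\tau$ is bounded, so is $L$, and hence so is $D$. Under the other stated condition, \eqref{H0} provides $m'\ge0$ with $H(t,-m',0)\ge0$ on $[0,\tau]$. Comparison with the constant $-m'$, as in Step 1, gives $D\ge-m'$. \qed

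\subsection{Proofs of Lemma~\ref{ito} and Proposition~\ref{ver}}\label{pfver}

\begin{proof}[Proof of Lemma~\ref{ito}]
Write $R=R^{\pi,c}$, $u=\sigma\pi$, $u^*=\sigma\pi^*$, and $k=c/X$. Since $D_\tau=0$, we have $R_\tau=\xi$. By It\^o's formula, the drift of $R$, divided by $R$, is
\begin{multline*}
-\delta\theta+(1-\gamma)\Big(r-k+u(\mu+\tZ)-\frac\gamma2u^2\Big)+\frac{Z^2+\hat Z^2}2-H\\
=\frac{\gamma(\gamma-1)}2(u-u^*)^2+|\theta|\big(\eta k+(1-\eta)k^*\big).
\end{multline*}
Here we used $\mu+\tZ=\gamma u^*$, $\gamma-1=|\theta|\eta$, and $1/\psi=1-\eta$. On the other hand,
\[
\frac{g(R)}{R}=|\theta|\,k^\eta\,\delta e^{-D/\theta}=|\theta|\,k^\eta(k^*)^{1-\eta}
\le|\theta|\big(\eta k+(1-\eta)k^*\big).
\]
So the drift is at least $g(R)$, with equality when $(u,k)=(u^*,k^*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ver}]
Let $X$ and $\bar X$ be the wealth processes of $(\pi,c)$ and $(\bar\pi,\bar c)$, and let $\eps>0$. By linearity, $X+\eps\bar X$ is the wealth process that starts from $(1+\eps)x$, invests the amount $\pi X+\eps\bar\pi\bar X$, and consumes $c+\eps\bar c$. By Lemma~\ref{ito},
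\[
R^\eps_t:=e^{-\delta\theta t}(X_t+\eps\bar X_t)^{1-\gamma}e^{D_t}
\]
is a subsolution for $c+\eps\bar c$, and therefore for $c$. It is of class $D$, since $R^\eps\le\eps^{1-\gamma}R^{\bar\pi,\bar c}$. Lemma~\ref{comp} gives $R^\eps\le Y$, and $\eps\downarrow0$ gives $R^{\pi,c}\le Y$. For $(\pi^*,c^*)$, this says that the solution $R^*$ is the smallest one.
\end{proof}

\subsection{Proof of Lemma~\ref{mom}}\label{pfmom}

Let $u=(\mu+\tZ)/\gamma$. For real $p$, let $\cE^{(p)}$ be the stochastic exponential of $2p\int u\,dW^\rho$. Its expectation is at most one at any stopping time, and
\[
(X^*_t/x)^{2p}=\cE^{(p)}_t\exp\int_0^t\Big(2p(r_s-k^*_s)+p\big(\mu_s^2-(u_s-\mu_s)^2\big)+2p^2u_s^2\Big)ds .
\]
Insert $u^2\le2(\mu^2+\tZ^2)/\gamma^2$ and $0\le(u-\mu)^2\le2\mu^2+2\tZ^2/\gamma^2$. This gives
\begin{equation}\label{pw}
(X^*_t/x)^{p_+}\le\big(\cE^{(p_+)}_te^{K^+_t}\big)^{1/2},\qquad
(e^{-\delta\tau/\eta}X^*_\tau/x)^{p_-}\le\big(\cE^{(p_-)}_\tau e^{J}\big)^{1/2}.
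\end{equation}
Squaring the discount factor is what produces $J$, rather than $K^-_\tau$, in the second bound.

If the coefficient of $t$ in $K^+$ is nonnegative, then $K^+_t\le K^+_\tau$. Otherwise $\underline r\le\overline r<0$, so the coefficient of $t$ in $K^-$ is positive, and $|p_-|>p_+$ gives $K^+_t\le K^-_\tau$. In both cases, \eqref{pw}, the Cauchy-Schwarz inequality, and Assumption~\ref{A2} show that $\E[(X^*_t)^{p_+}]$ is bounded in $t$. Since $c^*\le\overline kX^*$ before $\tau$, the first condition in \eqref{C} follows.

Now assume \eqref{fix}. Then \eqref{T} follows from \eqref{pw} and the Cauchy-Schwarz inequality. For \eqref{U}, take the savings strategy, with $\bar\pi=\bar c=0$ before $\tau$. Since $J\ge2|p_-|(\delta/\eta-\underline r)\tau$ and $2|p_-|\ge\gamma-1$,
\[
R^{\bar\pi,\bar c}_t\le x^{1-\gamma}e^{D_t}\,e^{(\gamma-1)(\delta/\eta-\underline r)t}
\le x^{1-\gamma}e^{D_t}\max\{1,e^J\}.
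\]
As $D$ is bounded above, $R^{\bar\pi,\bar c}$ is dominated by an integrable random variable. \qed

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}

Suppose \eqref{T} and \eqref{U} hold. By Lemma~\ref{mom}, this is the case under \eqref{fix}. The same lemma and \eqref{T} give $c^*\in\cC$. For every $(\pi,c)\in\A$, Theorem~\ref{utility} and Proposition~\ref{ver} yield
\[
V_0^c=\frac{Y_0^c}{1-\gamma}\le\frac{R^{\pi,c}_0}{1-\gamma}=\frac{x^{1-\gamma}}{1-\gamma}e^{D_0}=V_0^{c^*}.
\]
Moreover, $R^*=Y^{c^*}$ is of class $D$ by Theorem~\ref{utility}. Since $(X^*)^{1-\gamma}\le e^{-D}R^*$ and $D$ is bounded, $(\pi^*,c^*)\in\cP$. This proves (i), the sufficiency in (ii), and optimality over $\A$.

Conversely, suppose \eqref{concl} holds. Then $c^*\in\cC$, which gives \eqref{T}. The process $\Delta:=R^*-Y^{c^*}$ is nonnegative, as $Y^{c^*}$ is the smallest solution, and $\Delta_0=0$ by \eqref{concl}. By convexity, its drift is at most $g_t'(R^*_t)\Delta_t$. So $\exp(-\int_0^\cdot g_s'(R^*_s)\,ds)\,\Delta$ is a nonnegative local supermartingale starting from zero, and it vanishes. Hence $R^*=Y^{c^*}$ is of class $D$, which gives \eqref{U}. \qed

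\begin{thebibliography}{99}

\bibitem{AH} {\sc J.~Aurand and Y.-J. Huang}, {\em Epstein-Zin utility maximization on a random horizon}, arXiv:1903.08782. Statements and numbering refer to the arXiv text with this title.

\bibitem{BL} {\sc E.~Bayraktar and E.~Lawless}, {\em Infinite horizon optimal consumption: intertemporal hedging under Epstein-Zin preferences}, arXiv:2606.02945 (2026).

\bibitem{BDHPS} {\sc P.~Briand, B.~Delyon, Y.~Hu, E.~Pardoux, and L.~Stoica}, {\em $L^p$ solutions of backward stochastic differential equations}, Stochastic Process. Appl., 108 (2003), pp.~109--129.

\bibitem{BH} {\sc P.~Briand and Y.~Hu}, {\em BSDE with quadratic growth and unbounded terminal value}, Probab. Theory Related Fields, 136 (2006), pp.~604--618.

\bibitem{DN} {\sc M.~H.~A. Davis and A.~R. Norman}, {\em Portfolio selection with transaction costs}, Math. Oper. Res., 15 (1990), pp.~676--713.

\bibitem{DE} {\sc D.~Duffie and L.~G. Epstein}, {\em Stochastic differential utility}, Econometrica, 60 (1992), pp.~353--394.

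\bibitem{EZ} {\sc L.~G. Epstein and S.~E. Zin}, {\em Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework}, Econometrica, 57 (1989), pp.~937--969.

\bibitem{GH} {\sc P.~Guasoni and Y.-J. Huang}, {\em Consumption, investment and healthcare with aging}, Finance Stoch., 23 (2019), pp.~313--358.

\bibitem{HHJ21} {\sc M.~Herdegen, D.~Hobson, and J.~Jerome}, {\em An elementary approach to the Merton problem}, Math. Finance, 31 (2021); arXiv:2006.05260.

\bibitem{HHJ23} {\sc M.~Herdegen, D.~Hobson, and J.~Jerome}, {\em The infinite-horizon investment-consumption problem for Epstein-Zin stochastic differential utility. II}, Finance Stoch., 27 (2023), pp.~159--188.

\bibitem{JS} {\sc K.~Jane\v{c}ek and M.~S\^{\i}rbu}, {\em Optimal investment with high-watermark performance fee}, SIAM J. Control Optim., 50 (2012), pp.~790--819.

\bibitem{Kob} {\sc M.~Kobylanski}, {\em Backward stochastic differential equations and partial differential equations with quadratic growth}, Ann. Probab., 28 (2000), pp.~558--602.

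\bibitem{KSS} {\sc H.~Kraft, T.~Seiferling, and F.~T. Seifried}, {\em Optimal consumption and investment with Epstein-Zin recursive utility}, Finance Stoch., 21 (2017), pp.~187--226.

\bibitem{LF} {\sc X.~Li and S.~Fan}, {\em Weighted $L^p$ $(p\ge1)$ solutions of random time horizon BSDEs with stochastic monotonicity generators}, arXiv:2410.01543 (2024).

\bibitem{MX} {\sc A.~Matoussi and H.~Xing}, {\em Convex duality for Epstein-Zin stochastic differential utility}, Math. Finance, 28 (2018), pp.~991--1019.

\bibitem{Sat} {\sc D.~H. Sattinger}, {\em Monotone methods in nonlinear elliptic and parabolic boundary value problems}, Indiana Univ. Math. J., 21 (1972), pp.~979--1000.

\bibitem{SS} {\sc M.~Schroder and C.~Skiadas}, {\em Optimal consumption and portfolio selection with stochastic differential utility}, J. Econom. Theory, 89 (1999), pp.~68--126.

\bibitem{Tai} {\sc H.~M. Tai}, {\em Consumption and investment in incomplete markets with Epstein-Zin preferences in infinite horizon}, arXiv:2607.17557 (2026).

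\bibitem{Xing} {\sc H.~Xing}, {\em Consumption-investment optimization with Epstein-Zin utility in incomplete markets}, Finance Stoch., 21 (2017), pp.~227--262.

\bibitem{Zhang} {\sc J.~Zhang}, {\em Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}, Springer, New York, 2017.

\end{thebibliography}
\end{document}
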